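# Inherent depth of recurrent neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent networks read their input one step at a time, and much of modern sequence modelling tries to trade this sequential depth for width. For multiplicative recurrent networks, which correspond to the Tensor Train decomposition, the trade is always possible, although it takes exponential width. We prove that with the usual nonlinearity inside the recurrence, no width is enough. Under an explicit condition that holds for almost all weights, the smallest depth of a feedforward network computing $d$ steps of a tanh RNN is exactly $\lceil d/2\rceil$. For an LSTM it is at least $d$. The feedforward network may have any finite size, a different smooth activation in every neuron, and arbitrary semialgebraic operations between layers at no cost. This covers Transformers, stacks of linear recurrent layers and smooth Kolmogorov–Arnold networks. For standard activations, the same bounds hold for approximation to arbitrary precision by a fixed architecture with unbounded weights. No complexity assumptions are used.

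## 1 Introduction

Recurrent Neural Networks (RNNs) have largely given way to Transformers (Vaswani et al., 2017) and state space models (Gu & Dao, 2023), in which the number of nonlinear layers does not grow with the length of the input. It is natural to ask how much of the depth of an RNN is really needed.

Khrulkov et al. (2018) answered a first version of this question. They showed that flattening a generic multiplicative RNN into one hidden layer takes exponential width, and they left nonlinear recurrences for future work. For ordinary nonlinear RNNs, the known obstacles to parallelization concern specially chosen weights, restricted competitors, or unproved separations of complexity classes (see Sec. 6). This paper makes three contributions.

1. We translate the depth of a network with arbitrary activations into the language of differential fields (Sec. 4).
2. We prove that one layer, however wide and whatever its smooth activations, can advance a tanh RNN by two steps and no more. This gives the exact depth $\lceil d/2\rceil$ for tanh RNNs and the lower bound $d$ for LSTMs (Theorem 1).
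3. We show that, for standard activations, sending the weights to infinity does not help (Theorem 2), and we compare the resulting picture with the multiplicative case (Table 2).

## 2 Deep Learning and Superpositions

An input is a sequence $X=(\mathbf x_1,\dots,\mathbf x_d)$ with $\mathbf x_t\in\mathbb R^n$. A *tanh RNN* of width $r$ computes the score function

$$
\mathbf h_t=\tanh(W\mathbf h_{t-1}+U\mathbf x_t+\mathbf b),\qquad l(X)=\mathbf a^\top\mathbf h_d. \tag{1}
$$

An *LSTM* (Hochreiter & Schmidhuber, 1997) has the same readout and the update

$$
\begin{aligned}
&(\mathbf i_t,\mathbf f_t,\mathbf o_t,\mathbf g_t)=(\sigma,\sigma,\sigma,\tanh)(W\mathbf h_{t-1}+U\mathbf x_t+\mathbf b),\\
&\mathbf c_t=\mathbf f_t\odot\mathbf c_{t-1}+\mathbf i_t\odot\mathbf g_t,\qquad \mathbf h_t=\mathbf o_t\odot\tanh\mathbf c_t,
\end{aligned} \tag{2}
$$

where $\sigma$ is the logistic function and $W,U$ have $4r$ rows. Biases and initial states are arbitrary.

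We call the weights *nondegenerate* if $\mathbf a\ne0$, the rows of $W$ are linearly independent over $\mathbb Q$, and the rows of $U$ are linearly independent over $\mathbb Q$. This fails only on a countable union of proper subspaces, which has measure zero. For a tanh RNN of width one, it just says that $W$, $U$ and $\mathbf a$ are nonzero.

We compare these models with a very broad class. A *network of depth $\Delta$* has $\Delta$ layers, each with finitely many units.

- Each unit outputs $\varphi(u)$. Its *pre-activation* $u$ is any semialgebraic function of $X$ and of the units in earlier layers.
- Each unit has its own activation $\varphi:\mathbb R\to\mathbb R$, which is $C^\infty$ outside a finite set.
- The output is any semialgebraic function of $X$ and of all the units.

A function is semialgebraic if its graph is a finite Boolean combination of sets defined by polynomial inequalities. Thus sums, products, quotients, ReLU, pooling, normalization, linear recurrences and the solution of linear systems are all free.

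The CP-, Tensor Train (TT) and Hierarchical Tucker networks of Khrulkov et al. (2018), with their usual feature maps, have depth at most one in this sense. A Transformer block of any width costs at most two layers, one for the softmax and one for the feedforward activation. A state space block, or a layer of a Kolmogorov–Arnold network with piecewise smooth edge functions, costs a bounded number of layers.

## 3 Differential algebra reminder

Everything in this section is classical.

### 3.1 Differential fields

Let $D$ be the number of scalar inputs. A *differential field* is a field of characteristic zero with commuting derivations $\partial_1,\dots,\partial_D$. We write $\nabla=(\partial_1,\dots,\partial_D)$, denote by $K\langle S\rangle$ the differential field generated by $S$ over $K$, and denote algebraic closure by a bar. Derivations extend uniquely to algebraic extensions. Unless qualified, *independent* means algebraically independent.

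Given a point $X^*$, let $\mathcal U$ be the algebraic closure of the fraction field of $\mathbb C[[X-X^*]]$. Its field of constants is $\mathbb C$. A subfield of $\mathcal U$ is *closed* if it contains $\mathbb C(X)$, is algebraically closed, and is stable under every $\partial_j$.

### 3.2 Exponentials

A nonzero element $y$ is *an exponential of* $p$ if $\nabla y=y\nabla p$. The following facts go back to Liouville and Ostrowski; see Kolchin (1968), Ax (1971) and Rosenlicht (1976).

**Lemma 1.**

(a) Let $M\subset L$ be fields of characteristic zero, with $M$ algebraically closed. Let $q\in L$, $z_j\in L^\times$ and $c_j\in M$. If $\delta q=\sum_jc_j\,\delta z_j/z_j$ for every derivation $\delta$ of $L$ vanishing on $M$, then $q\in M$.

(b) Let $y=(y_j)$ be exponentials of elements of a differential field $N$, lying in an extension with the same constants. If $y$ is dependent over $N$, then $y^k=\prod_j y_j^{k_j}\in N$ for some nonzero integer vector $k$.

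(c) Let $N\subset\mathcal U$ be closed, and let $y_j\in\mathcal U$ be exponentials of $q_j\in N$. If $p\in\overline{N(y)}$ has an exponential $z\in\overline{N(y)}$, then $p\in N$. Moreover, some integer combination $k_0p+k\cdot q$ with $k_0\ne0$ has an exponential in $N$.

*Proof.* (a) Otherwise, extend $q$ to a transcendence basis $\{q\}\cup T$ over $M$ and take $\delta=\partial/\partial q$. The identity reads $1=\sum_j c_j\,\delta z_j/z_j$. Taking the trace down to $M(T)(q)$ expresses a positive integer as a combination of logarithmic derivatives of rational functions of $q$. These all vanish at $q=\infty$, a contradiction.

(b) Take a relation $\sum_k a_ky^k=0$ over $N$ with the fewest terms, and divide it by one of its terms. Each derivative of the result is a shorter relation, so all its coefficients vanish. Hence every remaining term $a_ky^k$ is a constant.

(c) Discard some $y_j$ so that the rest form a transcendence basis over $N$. The $N$-derivations $\delta_j=y_j\,\partial/\partial y_j$ commute with $\nabla$, as one checks on $N$ and on $y$. Therefore $c_j=\delta_jz/z-\delta_jp$ is a constant. It follows that

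$$\delta p=\delta z/z-\sum_jc_j\,\delta y_j/y_j$$

for all $N$-derivations $\delta$, and (a) gives $p\in N$. Now apply (b) to $(z,y)$. The exponent of $z$ is nonzero because $y$ is independent. ∎

We also need a rule for poles. Let $y$ be an exponential of $q\in N$ that is transcendental over the differential field $N$. For $f\in N(y)$ and $\nu\ge1$, expanding at $y=-1$ gives

$$
f=\frac{\alpha}{(y+1)^{\nu}}+\cdots\quad\Longrightarrow\quad \partial_jf=\frac{\nu\,\alpha\,\partial_jq}{(y+1)^{\nu+1}}+\cdots, \tag{3}
$$

where the dots denote terms of lower pole order.

### 3.3 Basis and embedding theorems

Let $\operatorname{Mer}(\Omega)$ be the field of meromorphic functions on a domain $\Omega$.

**Basis theorem** (Ritt–Raudenbush; see Kolchin, 1973). In a ring of differential polynomials in finitely many unknowns over a differential field, every radical differential ideal is generated, as such, by a finite set.

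**Embedding theorem** (Seidenberg; see Pavlov et al., 2022). Let $\Omega\subset\mathbb C^D$ be a domain, let $N\subset\operatorname{Mer}(\Omega)$ be a countable differential field, and let $N'$ be a finitely generated differential field extension of $N$. Then there are a domain $\Omega'\subset\Omega$ and a differential embedding $N'\to\operatorname{Mer}(\Omega')$ that acts on $N$ by restriction.

## 4 Architectures as Towers of Fields

A *layer* over a closed field $K$ is a field

$$L=\overline{K\langle e_1,\dots,e_N\rangle}\subset\mathcal U$$

in which each $\nabla e_j$ is parallel to the nonzero gradient of some element of $K$. The next lemma justifies the name.

**Lemma 2.** Fix a network. Every nonempty open set of inputs contains a point $X^*$ near which all pre-activations, all units and the output are smooth, and at which their Taylor series have the following properties.

- Each pre-activation, and the output, is algebraic over the field generated by $\mathbb C(X)$ and the preceding units.
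- Each unit $e=\varphi(u)$ is constant, or else $\nabla u\ne0$ and $\nabla e$ is parallel to $\nabla u$.

*Proof.* We treat the nodes in order, shrinking a ball of inputs as we go. The domain of a semialgebraic function splits into finitely many locally closed submanifolds, on each of which the function is smooth and satisfies a polynomial equation with nowhere vanishing leading coefficient (Bochnak et al., 1998). The arguments of the function are already smooth on the ball, so the preimages of these pieces are locally closed. They cover the ball, so one of them contains a smaller ball. There the node is smooth, and the equation passes to Taylor series at any point.

For a unit, either $u$ is constant on the ball, or we shrink the ball so that $u$ avoids the singular points of $\varphi$. Then $\nabla e=\varphi'(u)\nabla u$. ∎

On the recurrent side, a *chain* of length $m$ consists of tuples $p_t,y_t$ in $\mathcal U$, for $1\le t\le m$, where each $y_{t,j}$ is an exponential of $p_{t,j}$. We put $F_0=\mathbb C(X)$ and $F_t=F_{t-1}(y_t)$, and require two conditions.

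- **(C1)** The entries of $p_1$ lie in $F_0$, and no nonzero integer combination of them is constant.
- **(C2)** The entries of $p_{t+1}$ are given by rational functions of $y_t$ over $F_{t-1}$. Every nonzero integer combination of these functions has a pole along $y_{t,j}=-1$ for some $j$.

**Lemma 3.** The tuple $y_1$ is independent over $F_0$. If $K\supset F_t$ is closed and $y_{t+1}$ is independent over $K$, then so is the whole tuple $(y_{t+1},\dots,y_m)$.

*Proof.* If $y_1$ is dependent, Lemma 1(b) shows that some $k\cdot p_1$ with $k\neq0$ has an exponential in $F_0$. Lemma 1(a) with $M=\mathbb C$ then contradicts (C1).

If $y_{t+2}$ is dependent over $K(y_{t+1})$, parts (b) and (c) give $k\cdot p_{t+2}\in K$ for some $k\ne0$. This contradicts (C2). Now replace $K$ by $\overline{K(y_{t+1})}$ and repeat. ∎

Call level $t\ge2$ *curved* if, for each entry $q$ of $p_t$, some ratio of two partial derivatives of $q$ lies outside $F_{t-2}$. It is enough that each entry has a partial derivative equal to a nonzero constant. Indeed, $q$ has a pole along some $y_{t-1,j}=-1$, and $p_{t-1,j}$ is nonconstant. By (3), some partial derivative of $q$ also has a pole there.

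With nondegenerate weights, our two models give chains.

**Tanh RNN.** Take $m=d$, $p_t=2(W\mathbf h_{t-1}+U\mathbf x_t+\mathbf b)$ and $y_t=\exp p_t$. Then $h_{t,j}=1-2/(y_{t,j}+1)$. Condition (C1) follows from $k^\top U\ne0$, and (C2) from $k^\top W\ne0$. All levels $t\ge2$ are curved, because the rows of $U$ are nonzero.

**LSTM.** Take $m=2d$. Let $p_{2t-1}$ consist of the $4r$ gate pre-activations, with those of $\mathbf g_t$ doubled, and let $p_{2t}=2\mathbf c_t$. Again (C1) follows from $k^\top U\ne0$. If $k_j\ne0$, then $k\cdot\mathbf c_t$ has a pole at the pole of $g_{t,j}$, with coefficient proportional to $k_ji_{t,j}$. A nonzero integer combination of the next gate pre-activations contains some $o_{t,j}\tanh c_{t,j}$ with nonzero coefficient. This proves (C2). The odd levels from $3$ on are curved, again because the rows of $U$ are nonzero.

In both cases $l$ is a nonconstant rational function of $y_m$ over $F_{m-1}$. Table 1 collects the translation.

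*Table 1: Dictionary between differential algebra and deep learning.*

| Differential algebra | Deep learning |
|---|---|
| algebraic closure | free operations between layers |
| $\nabla e$ parallel to $\nabla u$ | neuron with an arbitrary activation |
| layer over $K$ | hidden layer of any width |
| chain | unrolled RNN |

## 5 Theoretical Analysis

We first study a single layer. The main difficulty is that different neurons may satisfy unknown algebraic relations, of which $e^ue^v=e^{u+v}$ is the simplest. We isolate the part of the layer involved in such relations and treat it by analytic continuation. The rest is handled by algebra.

Let $L$ be a layer over a closed field $K$. Choose $u_1,\dots,u_s\in K$ with nonzero, pairwise nonparallel gradients, including every direction used by the generators of $L$. We may assume $s\geq1$. Let $\mathcal V_i$ be the set of $K$-linear combinations $V$ of the $\partial_j$ with $Vu_i=0$. Define

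$$
E_i=\{e\in L: Ve=0\text{ for all }V\in\mathcal V_i\},\qquad M_i=\overline{K(E_j:j\ne i)},\qquad B=\bigcap_iM_i.
$$

Informally, $E_i$ consists of the functions of $u_i$. We call $B$ the *redundant part* of the layer, since it survives the removal of any one direction.

Fix a $K$-linear combination $D_i$ of the $\partial_j$ with $D_iu_i=1$. Then

$$
\partial_j-(\partial_ju_i)D_i\in\mathcal V_i,\qquad [\mathcal V_i,D_i]\subset\mathcal V_i. \tag{4}
$$

Hence $D_i$ preserves $E_i$, and $K(E_i)$ is a differential field. It follows that $M_i$ and $B$ are closed, and that $L=\overline{K(E_1,\dots,E_s)}$.

**Lemma 4.** Put $B_i=E_i\cap M_i$, so that $B_i\subset B$.

(a) The fields $E_i$ and $M_i$ are linearly disjoint over $B_i$.

(b) There are finite sets $S_i\subset B_i$ such that $B=\overline{K\langle S_j:j\ne i\rangle}$ for every $i$.

*Proof.* (a) Suppose that some elements of $E_i$ are linearly independent over $B_i$ but not over $M_i$. Take a shortest relation, with one coefficient equal to $1$. Applying $V\in\mathcal V_i$ shortens it, so $V$ kills every coefficient. The coefficients therefore lie in $B_i$, a contradiction.

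(b) Fix $i$ and let $g\in B$. Then $g$ is algebraic over $K(E_j:j\ne i)$. We can replace the fields $E_j$ by $B_j$ one at a time. At each step, $g$ and all the other generators lie in $M_j$, and by (a), elements of $M_j$ that are independent over $B_j$ stay independent over $E_j$. Thus $B=\overline N$ for $N=K(B_j:j\ne i)$. This is a differential field by (4).

Let $e$ be the finite tuple defining the layer. By the basis theorem, the ideal of differential polynomials over $N$ vanishing at $e$ has a finite set of generators. Their coefficients lie in $N_0=K\langle S\rangle$ for some finite $S\subset\bigcup_{j\ne i}B_j$.

In characteristic zero, extending scalars from $N_0$ to $N$ preserves radical differential ideals. The ideal of $e$ over $N$ is therefore the extension of its ideal over $N_0$. This means that $N$ and $N_0\langle e\rangle$ are linearly disjoint over $N_0$. Since $N$ is algebraic over $N_0\langle e\rangle$, it is algebraic over $N_0$. Taking the union of the sets $S$ over all $i$ proves (b). ∎

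Modulo the redundant part, anything that the layer can exponentiate has as few derivatives as a sum of $s$ functions of one variable.

**Lemma 5.** Suppose that $p\in L$ has an exponential $y\in L$. Then, modulo $B$, the partial derivatives of $p$ of order at most $k$ span a $K$-space of dimension at most $s(k+1)$.

*Proof.* Fix $i$. We first show that $Vp\in M_i$ for all $V\in\mathcal V_i$.

Let $\tau$ and $\mu$ be transcendence bases of $E_i$ and $M_i$, respectively, over $B_i$. By Lemma 4(a), $\tau$ is a transcendence basis of $L$ over $M_i$, and $\mu$ is one of $L$ over $E_i$. Let $\delta_\alpha=\partial/\partial\tau_\alpha$ be the corresponding derivations of $L$ vanishing on $M_i$. They commute with every $V\in\mathcal V_i$, since the commutator vanishes on $M_i$ and on $\tau$. In particular, they preserve $E_i$. Also,

$$
V\Big(\frac{\delta_\alpha y}{y}-\delta_\alpha p\Big)=\delta_\alpha\Big(\frac{Vy}{y}-Vp\Big)=0,\qquad\text{so}\qquad \frac{\delta_\alpha y}{y}-\delta_\alpha p\in E_i.
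$$

Let $\theta$ be any field automorphism of $L$ that fixes $E_i$ pointwise and shifts each entry of $\mu$ by an integer. It commutes with $\delta_\alpha$, because $\theta^{-1}\delta_\alpha\theta$ and $\delta_\alpha$ agree on $E_i(\mu)$. Consequently,

$$
\delta_\alpha(\theta p-p)=\delta_\alpha z/z,\qquad z=\theta y/y.
$$

On any finite set of elements, every $M_i$-derivation is a finite linear combination of the $\delta_\alpha$. Lemma 1(a) thus gives $\theta p-p\in M_i$, and so $\theta$ fixes $\delta_\alpha p$.

Only elements of $E_i$ are fixed by all such $\theta$. Indeed, zero shifts give the whole Galois group of $L$ over $E_i(\mu)$, every shift extends to $L$, and a rational function invariant under integer shifts is constant. Hence $\delta_\alpha p\in E_i$. Then $\delta_\alpha(Vp)=V\delta_\alpha p=0$ for all $\alpha$, which means that $Vp\in M_i$.

By (4) and induction on $a$, we get $VD_i^ap\in M_i$ for all $a$ and all $V\in\mathcal V_i$. Using (4) again, every derivative of $p$ of order at most $k$ lies in

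$$M_i+\operatorname{span}_K(p,D_ip,\dots,D_i^kp).$$

So membership in $M_i$ imposes at most $k+1$ linear conditions on the span of these derivatives. Summing over $i$ gives the bound. ∎

The next lemma says that redundant neurons extend to a ball whose size does not depend on their activations.

**Lemma 6.** Let $u_1,\dots,u_s$ be holomorphic on a ball $\Omega\subset\mathbb C^D$, with nonzero, pairwise nonparallel gradients at its center $z_0$. There is a ball $\Omega_1\subset\Omega$ with the following property.

Let $z_1\in\Omega_1$, and let each $S_i$ be a finite set of holomorphic germs at $z_1$ of the form $\psi(u_i-u_i(z_1))$. Suppose that every germ in $S_i$ is algebraic over $\operatorname{Mer}(\Omega)\langle S_j:j\ne i\rangle$. Then all these germs are algebraic over $\operatorname{Mer}(\Omega_1)$.

*Proof.* Rescale so that the gradients at $z_0$ have norm one. Let $v_i$ be the unit vector along which $u_i$ has derivative $1$ at $z_0$. By the strict Cauchy–Schwarz inequality, there is $\kappa<1$ such that the derivative of $u_j$ along $v_i$ has modulus less than $\kappa$ whenever $j\ne i$.

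For $z_1$ near $z_0$ and $v$ near $v_i$, parametrize the line $z_1+\mathbb Cv$ near $z_1$ by $\zeta=u_i-u_i(z_1)$. The inverse function theorem gives a radius $\rho_0$, uniform in $i,z_1,v$, such that this parametrization $\gamma$ maps the disc $\mathbb D_{\rho_0}=\{|\zeta|<\rho_0\}$ into $\Omega$ and satisfies

$$
|u_j(\gamma(\zeta))-u_j(z_1)|\le\kappa|\zeta|\qquad(j\ne i). \tag{5}
$$

Choose $\Omega_1$ so small that this holds for all $z_1\in\Omega_1$, and that each $u_i$ varies by less than $\rho_0$ on $\Omega_1$.

Call $\rho\le\rho_0$ *good* if all the germs $\psi$ are algebraic over $\operatorname{Mer}(\mathbb D_\rho)$. Their derivatives are then algebraic over it too. Small radii are good. We claim that if $\rho$ is good, then so is $\rho'=\min(\rho/\kappa,\rho_0)$.

Take a germ in $S_i$, given by $\psi$, and clear denominators in its algebraic equation. The coefficients become polynomials in germs $\chi(u_j-u_j(z_1))$, with coefficients holomorphic on $\Omega$. Here $j\ne i$, and each $\chi$ is a derivative of one of our germs, so it is algebraic over $\operatorname{Mer}(\mathbb D_\rho)$.

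The leading coefficient is a nonzero germ. We can therefore choose $v$ near $v_i$ so that it does not vanish identically on the line. Restrict the equation to $\gamma$. By (5), each $\chi(u_j\circ\gamma-u_j(z_1))$ is algebraic over $\operatorname{Mer}(\mathbb D_{\rho'})$: either it is constant, or we compose the equation of $\chi$ with the inner map. The restricted equation shows that $\psi$ is algebraic over this field as well. This proves the claim.

After finitely many steps, $\rho_0$ is good. Composing with $u_i-u_i(z_1):\Omega_1\to\mathbb D_{\rho_0}$ finishes the proof. ∎

Two consecutive levels of a chain create an essential singularity. By changing constants of integration, we can move it into the ball $\Omega_1$.

**Lemma 7.** Let $K\supset F_t$ be closed, with $t+2\le m$. Write $y'=y_{t+1}$ and $y''=y_{t+2}$, and suppose that $y'$ is independent over $K$. Then the redundant part of any layer over $K$ satisfies

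$$B\cap K(y',y'')\subset K(y').$$

*Proof.* By Lemma 3, $(y',y'')$ is independent over $K$. Suppose that $g\in B\cap K(y',y'')$ does not lie in $K(y')$. Take the sets $S_i$ of Lemma 4, and let $S$ be their union.

Choose a differential subfield $K_0\subset K$, finitely generated over $\mathbb Q$, that contains the $u_i$, the entries of $p_{t+1}$, and the coefficients of $g$ and $p_{t+2}$ as rational functions of $(y',y'')$. Enlarge it so that $g$ is algebraic over $K_0\langle S\rangle$ and each $S_i$ is algebraic over $K_0\langle S_j:j\ne i\rangle$.

By the embedding theorem, we may regard $K_0$ as a subfield of $\operatorname{Mer}(\Omega)$. Shrink $\Omega$ to a ball on which $p_{t+1}$ is holomorphic and Lemma 6 applies. That lemma provides a ball $\Omega_1$, which we now fix.

Choose points $z^{(j)}\in\Omega_1$, one for each entry of $y'$, and put

$$
\tilde y_j(z)=-\exp\big(p_{t+1,j}(z)-p_{t+1,j}(z^{(j)})\big),
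$$

so that $\tilde y_j(z^{(j)})=-1$. Each $p_{t+1,j}$ is nonconstant. Hence, for fixed $z$, the value $\tilde y_j(z)$ ranges over an open set as $z^{(j)}$ varies.

It follows that for a nonzero polynomial $A\in K_0[Y]$, the function $A(\tilde y)(z)$ does not vanish identically in $z$ and the chosen points. If $A$ is not divisible by $Y_j+1$, then $A(\tilde y)(z^{(j)})$ does not vanish identically in the chosen points either. Since $K_0$ is countable, we can choose the points so that:

- every element of $K_0$ is holomorphic at every $z^{(j)}$;
- $\tilde y$ is independent over $K_0$;
- $A(\tilde y)(z^{(j)})\ne0$ whenever $Y_j+1$ does not divide $A$.

The assignment $y'\mapsto\tilde y$ is then a differential embedding $K_0(y')\to\operatorname{Mer}(\Omega_1)$. By (C2), it sends every $k\cdot p_{t+2}$ with $k\neq0$ to a function that fails to be holomorphic at one of the $z^{(j)}$.

Use the embedding theorem again to extend this map to $K_0\langle y',y'',S\rangle\to\operatorname{Mer}(\Omega_2)$, for some domain $\Omega_2\subset\Omega_1$. We keep the same names for the images. At a generic point of $\Omega_2$, each element of $S_i$ is holomorphic and has gradient parallel to $\nabla u_i$, so it is a holomorphic function of $u_i$. By Lemma 6, the elements of $S$ are algebraic over $\operatorname{Mer}(\Omega_1)$. Hence so is $g$.

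But $g$ is a nonconstant rational function of $y''$ with coefficients in $\operatorname{Mer}(\Omega_1)$. Thus $y''$ is dependent over this field, and Lemma 1(b) gives

$$\nabla(k\cdot p_{t+2})=\nabla f/f$$

for some $k\ne0$ and $f\in\operatorname{Mer}(\Omega_1)$. The left side has a pole of order at least two along a polar hypersurface of $k\cdot p_{t+2}$. The right side has only simple poles. This is a contradiction. ∎

We can now show that a layer advances a chain by at most two levels.

**Lemma 8.** Let $K\supset F_t$ be closed, with $y_{t+1}$ independent over $K$. Suppose that $t+3\le m$ and that level $t+2$ is curved. Then for every layer $L$ over $K$, the tuple $y_{t+3}$ is independent over $L(y_{t+1},y_{t+2})$.

*Proof.* Keep the notation $y',y''$. We may add $y'$ to the layer, since $p_{t+1}$ has entries in $K$. Suppose that $y_{t+3}$ is dependent over $L(y'')$. By Lemma 1(b) and (c), there is an integer combination

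$$p=k\cdot p_{t+3}+k'\cdot p_{t+2},\qquad k\ne0,$$

that lies in $L$ and has an exponential in $L$.

View $p$ as a rational function of the independent variables $(y',y'')$ over $K$. The second summand lies in $K(y')$. By (C2), $p$ therefore has a pole along some $y''_j=-1$, with leading term $\alpha(y''_j+1)^{-\nu}$.

Put $q=p_{t+2,j}$. Since level $t+2$ is curved, there are partial derivatives $\partial,\partial'$ with $\partial q/\partial'q\in F_t(y')\setminus F_t$. This ratio is transcendental over $K$.

Consider a nontrivial combination $\sum c_{ab}\,\partial^a\partial'^{\,b}p$ with $c_{ab}\in K$, and let $N$ be its highest order. By (3), the coefficient of $(y''_j+1)^{-\nu-N}$ in it is

$$
\nu(\nu+1)\cdots(\nu+N-1)\,\alpha\sum_{a+b=N}c_{ab}(\partial q)^a(\partial'q)^b\ne0.
$$

So the combination lies outside $K(y')$. By Lemma 7, it lies outside $B$.

Modulo $B$, the derivatives of $p$ of order at most $2s$ thus span a space of dimension at least $(2s+1)(s+1)$. Lemma 5 bounds this dimension by $s(2s+1)$, a contradiction. ∎

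Our main result follows.

**Theorem 1.** Let the weights be nondegenerate, and fix any nonempty open set of inputs.

(a) The smallest depth of a network that agrees on this set with the score function of the tanh RNN (1) is exactly $\lceil d/2\rceil$.

(b) Every network that agrees on this set with the score function of the LSTM (2) has depth at least $d$.

*Proof.* Suppose that a network of depth $\Delta$ agrees with $l$ on the set. Pass to Taylor series at a point given by Lemma 2. Put $t_0=0$ for the tanh RNN and $t_0=1$ for the LSTM, so that the levels $t_0+2,t_0+4,\dots$ are curved.

Assume that $t_0+2\Delta<m$. For $0\le j\le\Delta$, we construct closed fields $K_j$ such that:

- $K_j$ contains $F_{t_0+2j}$ and all units of the first $j$ layers;
- $y_{t_0+2j+1}$ is independent over $K_j$.

By Lemma 3, we can start with $K_0=\overline{F_{t_0}}$. Given $K_j$, Lemma 2 shows that the next pre-activations lie in $K_j$, and that the next units generate a layer $L$ over it. By Lemma 8, we can take

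$$K_{j+1}=\overline{L(y_{t_0+2j+1},\,y_{t_0+2j+2})}.$$

The output lies in $K_\Delta$. However, Lemma 3 shows that $y_m$ is independent over $K_\Delta F_{m-1}$, and $l$ is a nonconstant rational function of $y_m$ over $F_{m-1}$. This contradiction proves that $t_0+2\Delta\ge m$. We obtain $2\Delta\ge d$ in case (a) and $2\Delta+1\ge2d$ in case (b).

For the upper bound in (a), suppose that $\mathbf h_{t-1}$ is available, and put $\mathbf u=W\mathbf h_{t-1}+U\mathbf x_t+\mathbf b$. One layer computes $\mathbf h_t=\tanh\mathbf u$, together with

$$
A_{jk}=\exp(2W_{jk}\tanh u_k),\qquad G_j=\exp\big(2(U\mathbf x_{t+1}+\mathbf b)_j\big).
$$

Each of these is a smooth function of a single pre-activation. The next state then comes for free:

$$
h_{t+1,j}=\frac{G_j\prod_kA_{jk}-1}{G_j\prod_kA_{jk}+1}.
$$

So each layer performs two steps. ∎

Some smoothness is necessary, since with merely continuous activations two layers represent every continuous function on a cube (Kolmogorov, 1957). Approximation requires a further restriction, since there is an analytic activation for which networks of one fixed size are dense (Maiorov & Pinkus, 1999).

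Call an activation *standard* if it is $\exp$, $\log$, or a restricted analytic function. A restricted analytic function is obtained by taking a function analytic near a compact interval and setting it to zero outside the interval. We set $\log$ to zero on nonpositive arguments. Softmax, sigmoid, tanh and SiLU each use one layer of standard activations, and softplus uses two.

An *architecture* is a family of networks $N_w$, $w\in\mathbb R^P$, with fixed activations and with all other maps jointly semialgebraic in their arguments and $w$.

**Theorem 2.** Let $l$ be as in Theorem 1. Take an architecture of any size with standard activations, whose depth is less than $\lceil d/2\rceil$ in case (a) or less than $d$ in case (b). Then on every box $Q$ with nonempty interior,

$$
\inf_{w\in\mathbb R^P}\ \sup_{X\in Q}|N_w(X)-l(X)|>0.
$$

We use the following facts from van den Dries et al. (1994; 1997) about $\mathbb R_{\mathrm{an},\exp}$, the real field with $\exp$ and the restricted analytic functions of any number of variables.

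- The structure is o-minimal. In particular, a definable set of positive measure has interior.
- It has an elementary extension $\mathbb T$, the field of logarithmic-exponential series, contained in a Hahn series field $\mathbb R((\mathfrak M))$.
- Every $u\in\mathbb T$ splits into purely infinite, real and infinitesimal parts, $u=u_\infty+u_0+u_\epsilon$. The monomials in $\mathfrak M$ are exactly the exponentials of purely infinite series. Analytic functions are evaluated at finite arguments by their Taylor series.
- Any real closed subfield of $\mathbb T$ containing $\mathbb R$ and closed under $\exp$, $\log$ and restricted analytic functions is again an elementary extension of $\mathbb R_{\mathrm{an},\exp}$.

*Proof.* The *hereditary coefficients* of $u\in\mathbb T$ are its coefficients, the coefficients of the logarithms of its monomials, and so on recursively. For a real closed field $k\subset\mathbb R$, let $\mathbb T[k]$ consist of the series whose hereditary coefficients lie in $k$.

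This is a $k$-vector space. Hence $\mathfrak M[k]=\{\mathfrak m\in\mathfrak M:\log\mathfrak m\in\mathbb T[k]\}$ is a divisible group, and

$$\mathbb T[k]=\mathbb T\cap k((\mathfrak M[k]))$$

is a real closed field. It is therefore preserved by semialgebraic functions defined over $k$.

For $u\in\mathbb T[k]$, the nontrivial values of standard activations are given by

$$
\exp u=e^{u_\infty}e^{u_0}\sum_a\frac{u_\epsilon^a}{a!},\qquad \log u=\log\mathfrak m+\log c+\log(1+\eta),\qquad \varphi(u)=\sum_a\frac{\varphi^{(a)}(u_0)}{a!}u_\epsilon^a.
$$

In the middle formula, $u=c\mathfrak m(1+\eta)$ with $\eta$ infinitesimal. The only new coefficients that must be adjoined to $k$ are $e^{u_0}$, $\log c$ and the $\varphi^{(a)}(u_0)$, where $u_0,c\in k$.

The Taylor formula also applies in several variables. So the union $\mathbb T_c$ of the fields $\mathbb T[k]$ over countable $k$ is an elementary extension of $\mathbb R_{\mathrm{an},\exp}$. It contains a positive infinitesimal, namely the reciprocal of the infinitely large series variable.

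Suppose that the infimum is zero. This is a first-order statement, so there is $w\in\mathbb T_c^P$ such that $N_w(X)-l(X)$ is infinitesimal for every real $X\in Q$. Choose a countable real closed field $k$ containing the hereditary coefficients of $w$ and the constants of the architecture. Let $\Phi$ be the countable set consisting of $\exp$, $\log$, and the restricted versions of all derivatives of the analytic activations, including order zero.

For real $X\in Q$, let $k_0^X$ be the real closure of the field generated by $k$ and the entries of $X$. Obtain $k_{j+1}^X$ by adjoining to $k_j^X$ all values of functions in $\Phi$ on it, and taking the real closure. By induction, the units of layer $j$ take values in $\mathbb T[k_j^X]$. The number $l(X)$ is the constant term of $N_w(X)$, so $l(X)\in k_\Delta^X$.

Every element of $k_\Delta^X$ is the value at $X$ of a network of depth $\Delta$ with activations in $\Phi$ and semialgebraic maps defined over $k$. There are countably many such networks, so one of them agrees with $l$ on a set of positive measure. This set is definable and hence has interior, contradicting Theorem 1. ∎

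In particular, a Transformer of any width needs at least $d/4$ blocks to reproduce a nondegenerate tanh RNN. With ReLU or SiLU activations, the same holds for approximation to arbitrary precision at fixed size. Table 2 compares the three kinds of recurrence.

*Table 2: Cost of removing the recurrence, for almost all weights. The exponential lower bound in the first row is due to Khrulkov et al. (2018).*

| Given network | Width of an equivalent CP-Network | Least depth at any finite width |
|---|---|---|
| TT-Network | finite, exponential in $d$ | at most $1$ |
| tanh RNN, $d\ge3$ | none exists | $\lceil d/2\rceil$ |
| LSTM, $d\ge2$ | none exists | between $d$ and $2d$ |

**Example with only two inputs.** The input dimension need not grow with $d$. Let

$$h_0=x_2,\qquad h_t=\tanh(x_1+h_{t-1}).$$

The elements $p_t=2(x_1+h_{t-1})$ and $y_t=\exp p_t$ form a chain. For $t\ge2$, put $\xi=4y_{t-1}/(y_{t-1}+1)^2$. Then

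$$
\partial_1p_t=2+\xi\,\partial_1p_{t-1},\qquad \partial_2p_t=\xi\,\partial_2p_{t-1}\ne0.
$$

The ratio depends on $y_{t-1}$, so every such level is curved. Both proofs apply unchanged, and $h_d(x_1,x_2)$ has depth exactly $\lceil d/2\rceil$. Thus every additional layer strictly enlarges the class of functions of two variables computed by networks of unrestricted finite size.

**The case of activations with several arguments.** Suppose that a unit may apply an arbitrary smooth function to $k$ pre-activations. For $r=1$, the construction in Theorem 1 then performs $k+1$ steps per layer. We expect this to be optimal.

**Hypothesis 1.** With such units, a nondegenerate tanh RNN of width one has depth exactly $\lceil d/(k+1)\rceil$.

We have proved only the case $k=1$. For larger $k$, two units can share an argument, and the strict contraction (5) fails.

## 6 Related work

Tensor methods give exponential separations between deep and shallow multiplicative networks (Cohen et al., 2016; Khrulkov et al., 2018). For a rectifier version of the recurrence, Khrulkov et al. (2019) obtain such a separation for some weights and show that it fails on an open set of weights. Telgarsky (2016) proves separations at a fixed error, for constructed functions and semialgebraic competitors of bounded size. His result is quantitative, whereas ours are not.

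On parallelization, Kung (1976) used degree growth to show that arithmetic operations speed up nonlinear rational recurrences by at most a constant factor. Such operations are free in our model. Merrill et al. (2026) construct nonlinear RNNs that solve $\mathsf L$-complete and $\mathsf P$-complete problems, which yields depth lower bounds under complexity assumptions. Heo et al. (2026) use Lie algebras to bound what stacks of commuting state space layers can simulate. Parallel Newton methods evaluate an RNN by repeatedly solving linear recurrences (Lim et al., 2024). For (1), each iteration is one layer in our sense, so no scheme of this kind can terminate exactly on an open set in fewer than $d/2$ iterations.

The closest mathematical work is older. Fefferman (1994) used the complex singularities of tanh to recover the architecture of a generic tanh network, and Vlačić & Bölcskei (2021) developed this further. We take from them the idea that singularities record depth. Their competitors use the same activation as the target, whereas ours need not have any analytic continuation. When only $\exp$ and $\log$ are allowed, exact nesting depth belongs to Liouville's theory, which supplies Lemma 1.

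Superpositions of arbitrary univariate functions and multivariate algebraic functions were studied by Ostrowski (1920), in connection with Hilbert's thirteenth problem. He exhibited a function with no such representation, because it satisfies no algebraic differential equation. That test does not apply to an RNN, which is itself such a superposition. Beloshapka (2007) studied a related depth hierarchy with binary sums. Lemma 6 adapts the classical idea of continuing functions through their functional equations, familiar from addition theorems and web geometry (Pereira & Pirio, 2015).

## 7 Conclusion

We determined the depth needed to reproduce a generic tanh RNN when width and the choice of smooth activations are unrestricted. Half of the layers can be removed, and no more. LSTMs also need depth linear in the length of the input, and for standard activations both bounds survive limits of the weights.

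The results concern exact representation and arbitrary precision at fixed size. They give no rate for the error in Theorem 2, and a shallow network whose size grows with the precision can still approximate an RNN. Finding this rate and proving Hypothesis 1 remain open.

## References

- J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 1971.
- V. K. Beloshapka. Analytic complexity of functions of two variables. *Russian Journal of Mathematical Physics*, 2007.
- J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- N. Cohen, O. Sharir, A. Shashua. On the expressive power of deep learning: a tensor analysis. *COLT*, 2016.
- L. van den Dries, A. Macintyre, D. Marker. The elementary theory of restricted analytic fields with exponentiation. *Annals of Mathematics*, 1994.
- L. van den Dries, A. Macintyre, D. Marker. Logarithmic-exponential power series. *Journal of the London Mathematical Society*, 1997.
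- C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 1994.
- A. Gu, T. Dao. Mamba: linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.
- G. Heo, T. Ngotiaoco, K. Irie, S. J. Gershman, B. L. Sabatini. Why depth matters in parallelizable sequence models: a Lie algebraic view. arXiv:2603.05573, 2026.
- S. Hochreiter, J. Schmidhuber. Long short-term memory. *Neural Computation*, 1997.
- V. Khrulkov, A. Novikov, I. Oseledets. Expressive power of recurrent neural networks. *ICLR*, 2018.
- V. Khrulkov, O. Hrinchuk, I. Oseledets. Generalized tensor models for recurrent neural networks. *ICLR*, 2019.
- E. R. Kolchin. Algebraic groups and algebraic dependence. *American Journal of Mathematics*, 1968.
- E. R. Kolchin. *Differential Algebra and Algebraic Groups*. Academic Press, 1973.
- A. N. Kolmogorov. On the representation of continuous functions of several variables by superposition of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR*, 1957.
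- H. T. Kung. New algorithms and lower bounds for the parallel evaluation of certain rational expressions and recurrences. *Journal of the ACM*, 1976.
- Y. H. Lim, Q. Zhu, J. Selfridge, M. F. Kasim. Parallelizing non-linear sequential models over the sequence length. *ICLR*, 2024.
- V. Maiorov, A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing*, 1999.
- W. Merrill, H. Jiang, Y. Li, A. Lin, A. Sabharwal. Why are linear RNNs more parallelizable? arXiv:2603.03612, 2026.
- A. Ostrowski. Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Mathematische Zeitschrift*, 1920.
- D. Pavlov, G. Pogudin, Yu. P. Razmyslov. From algebra to analysis: new proofs of theorems by Ritt and Seidenberg. *Proceedings of the AMS*, 2022.
- J. V. Pereira, L. Pirio. *An Invitation to Web Geometry*. Springer, 2015.
- M. Rosenlicht. On Liouville's theory of elementary functions. *Pacific Journal of Mathematics*, 1976.
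- M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
- A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.
- V. Vlačić, H. Bölcskei. Affine symmetries and neural network identifiability. *Advances in Mathematics*, 2021.
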